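# The number of observations needed for nonparametric control of the false discovery proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many variables are measured on few units, sign-flipping and permutation p-values are too coarse, and transformed test statistics are therefore pooled across hypotheses. For independent variables, a single reflection of the data is enough to control the false discovery proportion (FDP). We determine what is needed under arbitrary dependence. Suppose there are $m$ hypotheses and we require $\mathbb P(FDP>\gamma)\le\alpha$ in finite samples. We construct a simultaneous FDP bound that uses about $\log_2(m)/\alpha$ transformations and needs no template or inflation factor. The resulting procedure is valid under any dependence, and for independent variables it asymptotically matches an oracle threshold. We then prove that no procedure of any kind can do this with fewer transformations available, even when the observations are i.i.d. If the design allows $\kappa\log_2(m)/\alpha$ sign-flips or relabellings, the minimax probability of matching the oracle tends to $\min\{1,\max(\alpha,\kappa)\}$. In the one-sample problem, the critical number of observations is thus $\log_2\log_2m+\log_2(1/\alpha)$.

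*keywords:* Arbitrary dependence, false discovery proportion, minimax, permutation test, sample size, symmetry.

## 1 Introduction

With $n$ observations, a sign-flipping p-value cannot be smaller than $2^{-n}$. If thousands of hypotheses are tested and $n$ is small, such p-values rarely survive a multiplicity correction. A classical remedy is to estimate the number of false discoveries at a threshold by counting transformed test statistics above it (Tusher et al., 2001; Hemerik and Goeman, 2018a).

Hemerik (2025a) takes this idea to its extreme and uses only two transformations, the identity and a reflection. At a fixed threshold, this gives a 50% confidence bound for the false discovery proportion (FDP) under any dependence. When the threshold is chosen from the data, his finite-sample guarantee requires the statistics of the true hypotheses to be independent of those of the false ones.

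This suggests a basic question. How many transformations, and hence how many observations, are needed to choose the threshold from the data, with no assumption on the dependence and no loss of power? We show that the answer is $\log_2(m)/\alpha$ transformations, including the constant. For comparison, maxT attains familywise error level $\alpha$ with $1/\alpha$ transformations, whatever $m$ is (Westfall and Young, 1993).

### 1.1 Existing approaches

For independent variables, a bounded number of transformations suffices. One reflection gives false discovery rate (FDR) control (Barber and Candès, 2015), the optimal sparse recovery boundary (Arias-Castro and Chen, 2017) and asymptotically sharp FDP bounds (Meah et al., 2024). Barber and Samworth (2025) prove FDR bounds for pooled permutation p-values. Ignatiadis and Roquain (2026) obtain finite-sample FDR control and oracle power with a fixed number of replicates, again assuming independence.

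Under dependence there are two main types of resampling methods. Stepdown methods (Korn et al., 2004; Romano and Wolf, 2007; Hemerik, 2025a,b) let the data determine the threshold. Their finite-sample proofs restrict the dependence between true and false hypotheses; see Delattre and Roquain (2015). Simultaneous bounds (Hemerik et al., 2019, 2024; Blanchard et al., 2020) have no such restriction. However, their power depends on a *template*, a family of candidate bounds that is fixed beforehand or learned from other data (Blain et al., 2022). Hemerik (2025b) points out the lack of a powerful finite-sample method that is free of dependence assumptions.

The closest impossibility result is due to Zhang (2026). It shows that no nontrivial monotone rule based on the two tail counts controls the FDR below $1/2$ over a class of positively dependent models. It concerns one vector of statistics and one class of rules. Roquain and Verzelen (2022) ask when an oracle can be mimicked, but for independent statistics with an unknown null distribution.

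### 1.2 Contributions

The first contribution is a new simultaneous bound for the number of false discoveries (Theorem 4.1). It counts transformed statistics above the threshold, but may switch from one transformation to another as the threshold decreases. Under any dependence it is valid for all thresholds at once, as soon as there are $\lceil\log_2(m+1)\rceil/\alpha$ transformations. For independent variables, the switching costs nothing asymptotically (Proposition 5.1).

The second and main contribution is a matching lower bound, which gives the exact minimax value in the one-sample and two-group problems (Theorem 5.2). It applies to all procedures, including randomized ones and ones that do not use resampling. Theorem 5.3 adds that a constant-factor margin in the target FDP does not remove the requirement of order $\log m$ transformations. Below that order, even making a growing number of discoveries is impossible to guarantee.

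### 1.3 Setup of this paper

Section 2 recalls the pointwise resampling bound and Section 3 defines the sampling models. The simultaneous bound is in Section 4. Section 5 contains the procedure and the optimality results. The least favourable distributions are constructed in Appendix A, and the remaining proofs are in Appendix B.

## 2 Existing nonparametric FDP bounds

Consider hypotheses $H_1,\dots,H_m$ and let $\mathcal N$ index the true ones. A resampling method starts from statistics $T_{bj}\in[-\infty,\infty)$, where $1\le b\le B$, $1\le j\le m$ and $B\ge2$. Row $b=1$ is computed from the original data and the other rows from transformed data. The usual requirement is the following.

**Assumption 1.** The $B$ rows of $(T_{bj}:j\in\mathcal N)$ are exchangeable.

Nothing is assumed about the other columns. For $t\in\mathbb R$, write
$$\mathcal R(t)=\{j:T_{1j}>t\},\qquad R(t)=|\mathcal R(t)|,\qquad V(t)=|\mathcal R(t)\cap\mathcal N|.$$
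The FDP of a rejected set $\hat{\mathcal R}$ is $|\hat{\mathcal R}\cap\mathcal N|/(|\hat{\mathcal R}|\vee1)$. Let
$$\bar R(t)=\max_{b\ge2}|\{j:T_{bj}>t\}|.$$
For fixed $t$, Assumption 1 gives $\mathbb P\{V(t)\le\bar R(t)\}\ge1-1/B$ (Hemerik and Goeman, 2018a). The estimator of Hemerik (2025a) corresponds to $B=2$ and $T_{2j}=-T_{1j}$.

This bound is not simultaneous in $t$, even for large $B$. Suppose that all $m\ge B$ hypotheses are true. Let row $b$ have $b$ entries equal to $-b$ and all others equal to $-B-1$, and then shuffle the rows at random. If the original row $b$ comes first, then $V(t)=b$ and $\bar R(t)=b-1$ at $t=-b-1/2$. Thus the bound fails somewhere with probability 1.

## 3 Hypotheses and symmetry assumption

The data are an $n\times m$ matrix $Y$ with independent rows, finite means and columns $Y^1,\dots,Y^m$. We consider two designs.

* **One sample.** The rows are i.i.d. with mean $(\theta_1,\dots,\theta_m)$. Let $\mathcal G=\{-1,1\}^n$ and $g_1=(1,\dots,1)$.
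* **Two groups.** The vector $g_1\in\{-1,1\}^n$ labels two groups of size $n/2$. The rows are i.i.d. within groups, and $\theta_j$ is the mean in group $1$ minus the mean in group $-1$. Let $\mathcal G$ contain all $\binom n{n/2}$ balanced labellings.

We test $H_j:\theta_j=0$ against $\theta_j>0$. Negative $\theta_j$ are covered in Section 4.2.

**Assumption 2.** All $\theta_j\ge0$. In the one-sample design, $(Y_{1j}:j\in\mathcal N)\overset d=(-Y_{1j}:j\in\mathcal N)$. In the two-group design, the variables in $\mathcal N$ have the same joint distribution in both groups.

Fix $\alpha,\gamma\in(0,1)$. A procedure is any, possibly randomized, map from $Y$ to a set $\hat{\mathcal R}\subseteq\{1,\dots,m\}$. It is *valid* if $\mathbb P(FDP>\gamma)\le\alpha$ for every distribution satisfying Assumption 2. The case $\alpha=1/2$ is control of the median of the FDP.

All results hold for each of the following two test statistics. The *plain* statistic is $T(y,g)=g'y$. The *competition* statistic equals $g'y$ if $g$ is the unique maximizer of $g'y$ over $\mathcal G$, and $-\infty$ otherwise. As with multiple knockoffs (Gimenez and Zou, 2019), competition prevents a strong signal from inflating the transformed statistics.

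Draw $g_2,\dots,g_B$ without replacement from $\mathcal G\setminus\{g_1\}$, independently of $Y$, and put $T_{bj}=T(Y^j,g_b)$. Assumption 1 then follows by a standard argument (Hemerik and Goeman, 2018b). Indeed, let $h$ be an independent, uniformly random sign-flip or permutation, according to the design. Applying $h^{-1}$ to the null columns preserves their joint distribution. Further, $T(h^{-1}y,g)=T(y,hg)$, and $(hg_1,\dots,hg_B)$ is a uniform ordered sample from $\mathcal G$.

## 4 Simultaneous FDP bounds

### 4.1 The switching bound

Fix an integer $K\ge1$. We cut $(t,\infty)$ into at most $K+1$ intervals and choose a transformed row for each of them. Let $W(t)$ be the largest number of statistics that can be collected in this way:
$$W(t)=\max\sum_{h=1}^{K+1}\big|\{j:t_h<T_{b_hj}\le t_{h-1}\}\big|,\tag{1}$$
where the maximum is over $\infty=t_0\ge t_1\ge\dots\ge t_{K+1}=t$ and $b_1,\dots,b_{K+1}\in\{2,\dots,B\}$.

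Maxima of this form also occur in tracking the best expert (Herbster and Warmuth, 1998). After sorting, dynamic programming over the current row and the number of switches gives the whole function $W$ in $O(KBm)$ operations. Note that $W\ge\bar R$, with equality if $B=2$.

**Theorem 4.1.** *Under Assumption 1, for every $c\ge1$,*
$$\mathbb P\big\{\forall t\in\mathbb R:\ V(t)\le cW(t)+m(1+c)^{-K}\big\}\ge1-K/B.$$
*In particular, if $2^K>m$, then*
$$\mathbb P\{\forall t\in\mathbb R:\ V(t)\le W(t)\}\ge1-K/B.\tag{2}$$

The reason is that a row can only beat every switching path through the other rows if its surplus exceeds all their surpluses combined. Each time another row achieves this, the total surplus doubles. Hence at most about $\log_2m$ rows can do so.

### 4.2 Composite null hypotheses

In noninferiority testing, the null hypotheses are $H_j:\theta_j\le0$. The following simpler bound covers this case, at the price of a factor $c>1$. It is close to combining $k$-familywise error bounds over a geometric grid of values $k$ (cf. Romano and Wolf, 2007; Blanchard et al., 2020).

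**Proposition 4.2.** *In the one-sample design, let $\mathcal N=\{j:\theta_j\le0\}$ and suppose that $(Y_{1j}-\theta_j:j\in\mathcal N)$ is symmetric about $0$. If $c>1$ and $c^K\ge m$, then*
$$\mathbb P\{\forall t\in\mathbb R:\ V(t)\le c\bar R(t)\}\ge1-K/B.$$

## 5 FDP control

### 5.1 Definition of the procedure

Choose $\gamma'\in[0,\gamma]$. The *switching procedure* rejects the largest set $\mathcal R(t)$ for which
$$W(t)\le\gamma'R(t).$$
Such a set exists, since both sides are $0$ for large $t$. By (2), the procedure is valid if we take
$$K=\lceil\log_2(m+1)\rceil,\qquad B=\lceil K/\alpha\rceil.\tag{3}$$
This choice is possible whenever $|\mathcal G|\ge K/\alpha$.

For example, let $m=20{,}000$, so that $K=15$. Median control needs $B=30$, which is available with 5 observations or two groups of 4. For $\alpha=0.05$ we need $B=300$, which is available with 9 observations or two groups of 6.

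### 5.2 Properties of the procedure

Validity is required under every dependence structure. We measure power where the variables are in fact independent, so that any loss is the price of not knowing this. For a fixed threshold $t$, let
$$r(t)=\mathbb ER(t),\qquad v(t)=\mathbb EV(t)+\sum_{j\notin\mathcal N}\ \sum_{g\in\mathcal G\setminus\{g_1\}}\mathbb P\{T(Y^j,g)>t\}.$$
Thus $v(t)$ is the expected number of false discoveries plus the leakage of signal into the transformed statistics. For the competition statistic, the leakage is at most the expected number of false hypotheses for which $g_1$ loses the competition. For $n=1$ and $t\ge0$, $v(t)$ is the mean of the reflected count $R^-(t)$ of Hemerik (2025a).

We say that a procedure *matches* $t$ if
$$\hat{\mathcal R}\supseteq\mathcal R(t)\quad\text{and}\quad FDP\le\gamma.$$

**Proposition 5.1.** *Suppose that Assumption 2 holds and the columns of $Y$ are independent. Let $K\ge1$, $2\le B\le|\mathcal G|$, $\epsilon>0$ and $\gamma'+\epsilon\le\gamma$. If $r(t)>0$ and $v(t)\le(\gamma'-\epsilon)r(t)$, then the switching procedure matches $t$ with probability at least*
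$$1-\frac{25B(4K+6)^3}{\epsilon^3r(t)}.$$
*The same holds if the procedure uses $\bar R$ instead of $W$.*

**Example.** In the one-sample design, let the entries be independent $N(\theta_j,\sigma^2)$. Suppose that $\lceil m^{1-\beta}\rceil$ means equal $\sigma\sqrt{2\tau\log(m)/n}$ and the rest are $0$, where $0<\beta<1$ and $\tau>\beta$. This is the region where thresholding can recover almost all signals (Arias-Castro and Chen, 2017). Let $n$ be the smallest sample size that permits (3).

Use the competition statistic and take $t=\sigma\sqrt{2\tau'n\log m}$ with $\beta<\tau'<\tau$. Then $r(t)\sim m^{1-\beta}$ and $\mathbb EV(t)\le m^{1-\tau'}$. A signal has a nonpositive entry with probability at most $nm^{-\tau/n}\to0$, so $v(t)=o(r(t))$. For fixed $0<\gamma'<\gamma$, the switching procedure therefore finds almost all signals. In contrast, Benjamini–Hochberg at level $\gamma$ with sign-flipping p-values makes either no rejections or at least $m2^{-n}/\gamma$, which far exceeds the number of signals.

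### 5.3 The number of observations needed

Let $\mathcal Q_m$ contain all pairs $(Q,t)$ such that $Q$ satisfies Assumption 2, has independent columns, and
$$r(t)\ge(\log m)^8,\qquad v(t)\le\Big(\gamma-\frac2{\log m}\Big)r(t).\tag{4}$$
We think of $t$ as chosen by an oracle that knows $Q$. The oracle may aim at an FDP that tends to $\gamma$. Let $\mathcal Q_m^*$ be the subclass in which the second inequality also holds at all thresholds above $t$, as a stepdown method would require. Define
$$\Pi_m=\sup_{\text{valid procedures}}\ \inf_{(Q,t)\in\mathcal Q_m}Q(\text{the procedure matches }t).$$

**Theorem 5.2.** *Consider either design and let $n=n_m$ satisfy*
$$\frac{\alpha|\mathcal G|}{\log_2m}\to\kappa\in[0,\infty]\qquad\text{as }m\to\infty.$$
*Then*
$$\Pi_m\to\min\{1,\max(\alpha,\kappa)\}.$$
*The limit is the same if $\mathcal Q_m$ is replaced by $\mathcal Q_m^*$.*

The value $\alpha$ is trivial. Any method becomes valid if we run it with probability $\alpha$ and otherwise reject nothing. In the one-sample design, the theorem therefore gives the following picture.

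* If $n\le\log_2\log_2m$, no valid procedure asymptotically beats this coin flip.
* Above that point, each additional observation doubles the minimax probability.
* At $n=\log_2\log_2m+\log_2(1/\alpha)$, the probability reaches 1.

For $n=1$ and $\alpha=1/2$, the data are one vector of statistics with the symmetry assumed by Hemerik (2025a). The limit is then $1/2$. So symmetry alone does not allow median control with the power of the reflection estimator, however the statistics are used.

One might hope to avoid the lower bound by asking for less. The next result lets the oracle's FDP be far below $\gamma$, and only asks the procedure for a growing number of discoveries.

**Theorem 5.3.** *In the setting of Theorem 5.2, let $\kappa<\infty$, $0<q<\gamma<1/2$ and $c_q=\gamma(1-q)/\{q(1-\gamma)\}$. Consider any sequence of valid procedures and any $k_m\to\infty$. For large $m$ there are $(Q_m,t_m)\in\mathcal Q_m$ with $v(t_m)\le q\,r(t_m)$ such that*
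$$\limsup_{m\to\infty}Q_m\big(|\hat{\mathcal R}|\ge k_m\text{ and }FDP\le\gamma\big)\le\max\{\alpha,\ \kappa\log_2(1+c_q)\}.$$

**Remark 1.** The order $\log m$ is also critical for FDR control. The switching procedure with (3) has FDR at most $\gamma+\alpha$. Conversely, FDR control at a level $\delta<\gamma$ implies validity with $\alpha=\delta/\gamma$ by Markov's inequality, so Theorem 5.3 applies.

**Remark 2.** The lower bounds remain true if validity is also required for composite null hypotheses. To match oracles with $v(t)\le q\,r(t)$, take $1<c<\gamma/q$ and use $\bar R$ with $\gamma'=\gamma/c$. By Propositions 4.2 and 5.1, $n=\log_2\log_2m+O(1)$ observations then suffice.

**Remark 3.** The least favourable distributions are discrete, but this is not essential. Suppose a procedure is valid only for distributions with a density. Applied after adding small independent uniform noise to all entries, it becomes valid in our sense. If the noise is small enough, it does not change $\mathcal R(t)$, $r(t)$ or $v(t)$ at the oracle thresholds of Appendix A.

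## 6 Discussion

Pooling across hypotheses lets a fixed number of replicates suffice when the variables are independent. We have shown that this stops being true when the dependence is unrestricted. The sample size must then grow with $m$, though only like $\log_2\log_2m$. Below that size, no choice of template, statistic or closed testing improvement restores oracle power uniformly.

The validity results hold in finite samples, but the optimality results are asymptotic. The exponent 8 in (4) has not been optimized. Since $W$ is a maximum, it can be conservative for moderate counts and under strong dependence, and we have not studied its power numerically. If the null distribution of the statistics is roughly known, a suitable template may perform better.

The lower bound uses the fact that Assumption 2 leaves the variables of the false hypotheses unrestricted, as is customary for permutation methods. It does not cover the smaller models in which the entire error vector is jointly symmetric or Gaussian. The exact constant for composite null hypotheses also remains open.

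## A Least favourable distributions

We build about $\log_2m$ blocks of dependent null variables, each slightly more than twice as large as the previous one. Each block looks like a block of signals with probability about $1/|\mathcal G|$, and these events are disjoint. When one occurs, the non-null variables disguise the dependence. The data then have exactly the law of independent variables among which that block is real signal. A valid procedure can afford to be misled on only about $\alpha|\mathcal G|$ of these events.

The difficulty is that the disguise must depend on all $n$ rows, although the rows are independent. We first achieve this with a signed mixture, and then make the mixture positive by adding background variables that rarely exceed the threshold. The first step is inspired by the representation of no-signalling distributions as signed mixtures of local ones (Abramsky and Brandenburger, 2011). We also use moment matching, as in Cai and Low (2011).

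### A.1 Statement

Suppose that $\kappa<\infty$. Since $|\mathcal G|\ge2^{n/2}$, we have $n=O(\log\log m)$. Fix constants $c>1$ and $C\ge1$, and put
$$d=\lceil\log m\rceil,\qquad L=|\mathcal G|\wedge\big\lfloor\log_{1+c}m-\sqrt{\log m}\big\rfloor,\qquad u_l=d^9(1+c)^{l-1}.$$
Note that
$$\sum_{l<i}u_l\le u_i/c.\tag{5}$$
Choose $1+1/n>M_1>\dots>M_{L+1}>1$. Let $x_l=(M_l,\dots,M_l)\in\mathbb R^n$ and $t_l=n(M_l+M_{l+1})/2$. We describe the data through $X_{kj}=g_{1k}Y_{kj}$, $1\le k\le n$, with columns $X^j$.

For $1\le i,l\le L$, let numbers $z_l,a_{il}\in[0,Cu_l]$ be given, with $a_{ii}\ge u_i$. The distributions below are mixtures, so $\mathcal N$ is random. All $o(\cdot)$ terms are uniform in the indices.

**Proposition A.1.** *For large $m$ there are mixtures $Q_1,\dots,Q_L$ and $P$ of distributions satisfying Assumption 2, with the following properties. Under $Q_i$, the $m$ column distributions are drawn independently, and the columns are independent given these. Under $P$, there are a latent variable $\omega$ and disjoint sets $E_1,\dots,E_L$ with $P(\omega\in E_i)\ge(1-n^2/d)/|\mathcal G|$. Moreover:*

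1. *Under $Q_i$, and under $P$ given any $\omega\in E_i$, the pairs $(X^j,\mathbb 1\{j\in\mathcal N\})$ are i.i.d. The law of $X$ is the same in both cases, and every column lies in $\bigcup_l\{0,\pm M_l\}^n$.*
2. *Under $Q_i$, the expected number of null columns equal to $x_l$ is $z_l+u_l\mathbb 1\{l\ne i\}+o(u_l)$. For non-null columns it is $a_{il}+o(u_l)$.*
3. *Under $Q_i$, non-null columns have no negative entries, and $Q_i(j\notin\mathcal N\mid X^j=x)=o(1)$ uniformly over $x\notin\{x_1,\dots,x_L\}$ in the support.*
4. *Under $P$ given any $\omega\in E_i$, the expected number of null columns equal to $x_l$ is at least $z_l+u_l\mathbb 1\{l=i\}$.*

### A.2 Proof of Proposition A.1

Throughout, $m$ is large. When $l$ is fixed, we write $M=M_l$ and $u=u_l$.

*Step 1: the mixtures $Q_i$.* Let $\lambda^+=\delta_M$ and $\lambda^0=(\delta_M+\delta_{-M})/2$. For $\bullet\in\{+,0\}$ put $F_p^\bullet=\delta_0+p(\lambda^\bullet-\delta_0)$, and let $\rho=d^{-5n}$.

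The measure $(F_p^\bullet)^{\otimes n}$ is a polynomial of degree $n$ in $p$, with leading coefficient $(\lambda^\bullet-\delta_0)^{\otimes n}$. Lagrange interpolation at $p_h=h\rho$ for $0\le h<n$ and $p_n=1$ gives
$$(\lambda^\bullet-\delta_0)^{\otimes n}=w_n(\lambda^\bullet)^{\otimes n}+\sum_{h=0}^{n-1}w_h(F^\bullet_{h\rho})^{\otimes n},\qquad w_h=\prod_{h'\ne h}(p_h-p_{h'})^{-1}.\tag{6}$$
Here $w_n=1+o(1)$, and $|w_h|\le2\rho^{1-n}$ for $h<n$. Define measures on $\mathbb R^n$ by
$$\Gamma_l=u\rho^{1-n}\sum_{h=0}^n\Big\{d\,(F^+_{h\rho})^{\otimes n}+2d^{3n}(F^0_{h\rho})^{\otimes n}\Big\},$$
$$\Lambda_{il}=\Gamma_l+2^nz_l(\lambda^0)^{\otimes n}+a_{il}(\lambda^+-\delta_0)^{\otimes n}+\mathbb 1\{l\ne i\}\,2^nu\,(\lambda^0-\delta_0)^{\otimes n}.\tag{7}$$
By (6), $\Lambda_{il}$ is a nonnegative combination of product measures, with the following weights.

| Component | Weight |
|---|---|
| $(\lambda^+)^{\otimes n}$ | $w_na_{il}$ |
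| $(\lambda^0)^{\otimes n}$ | $2^n(z_l+w_nu\mathbb 1\{l\ne i\})$ |
| $(F^+_{h\rho})^{\otimes n}$, $0\le h\le n$ | between $0$ and $2d\,u\rho^{1-n}$ |
| $(F^0_{h\rho})^{\otimes n}$, $0\le h\le n$ | between $d^{3n}u\rho^{1-n}$ and $3d^{3n}u\rho^{1-n}$ |

The last two terms of (7) have total mass zero. Hence the mass of $\sum_l\Lambda_{il}$ does not depend on $i$. It is at most
$$u_L\,d^{O(n^2)}\le m\,2^{-\sqrt{\log m}}\,d^{O(n^2)}=o(m),$$
because $n^2\log d=O((\log\log m)^3)$. Add a multiple of $\delta_0^{\otimes n}$ to obtain a measure $\Lambda_i$ of mass $m$.

To define $Q_i$, draw for each $j$ independently a component $F_j^{\otimes n}$ of $\Lambda_i/m$, and draw $X^j$ from it. Each $F_j$ is either symmetric, or supported on $[0,\infty)$ with positive mean. Thus Assumption 2 holds given $F_1,\dots,F_m$, and $j\in\mathcal N$ exactly when $F_j$ is symmetric.

The components in the last two rows of the table give $x_l$ a mass of at most
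$$5n\,d^{3n}u\rho^{1-n}(n\rho)^n=5n(n/d^2)^nu=o(u).$$
Together with the first two rows, this proves property 2.

Outside $\{x_1,\dots,x_L\}$, only the third row produces non-null columns. Since $F_p^+\le2F_p^0$ pointwise, their mass at any point is at most $2^{n+1}d^{1-3n}=o(1)$ times the null mass at that point. This proves property 3.

*Step 2: a measure on functions.* Let $\Omega=\{\pm1,\dots,\pm d\}$. Call $A\subset\Omega$ *regular* if it has $n$ elements with distinct absolute values. Its *signature* is the vector of their signs, ordered by absolute value. Choose distinct $\sigma_1,\dots,\sigma_L\in\mathcal G$ and let $\mathcal A_i$ be the collection of regular sets with signature $\sigma_i$.

Fix $l$. For a subset $D$ of a regular set, let $\phi_D=M(\mathbb 1_D-\mathbb 1_{-D})$, which is an odd function on $\Omega$. For $y\in\{\pm M\}^A$ and $D\subseteq A$, let $y\mathbb 1_D$ equal $y$ on $D$ and $0$ elsewhere. Define signed measures on functions $\Omega\to\mathbb R$ by
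$$\Psi_A=\sum_{D\subseteq A}(-1)^{n-|D|}\delta_{\phi_D},\qquad\Phi_{A,y}=\sum_{D\subseteq A}(-1)^{n-|D|}\delta_{y\mathbb 1_D}.$$

For $A\in\mathcal A_i$, let $A^*$ be the unique set in $\mathcal A_l$ with the same absolute values. Let $y^A$ be the restriction of $\phi_{A^*}$ to $A$, and put
$$\xi(A,y)=a_{il}\mathbb 1\{y\equiv M\}+u\mathbb 1\{l\ne i\}-u\mathbb 1\{y=y^A\}.$$
We have $0\le\xi(A,y)\le(C+1)u$. For $l=i$, nonnegativity follows from $y^A\equiv M$ and $a_{ii}\ge u_i$.

Let $\mathrm{Iid}(F)$ be the law of a function on $\Omega$ with i.i.d. values from $F$. Let $\mathrm{Odd}(F)$ be the law of an odd function whose values at $1,\dots,d$ are i.i.d. from $F$. Define
$$\tilde\Gamma_l=u\rho^{1-n}\sum_{h=0}^n\Big\{d\,\mathrm{Iid}(F^+_{h\rho})+d^{3n}\mathrm{Iid}(F^0_{h\rho})+d^{3n}\mathrm{Odd}(F^0_{h\rho})\Big\},$$
$$\mu_l=\tilde\Gamma_l+2^nz_l\,\mathrm{Odd}(\lambda^0)+u\sum_{A\in\mathcal A_l}\Psi_A+\sum_{i=1}^L\sum_{A\in\mathcal A_i}\sum_y\xi(A,y)\Phi_{A,y}.\tag{8}$$

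We claim that $\mu_l\ge0$. Negative contributions occur only at functions $\phi_D$ or $y\mathbb 1_D$ with $|D|<n$. There are at most $2(4d)^n$ signed measures in (8), so at any one function the negative contributions total at most $2(C+1)(4d)^nu$.

On the other hand, such a function has probability at least $(\rho/2)^{n-1}(1-\rho)^{2d}\ge\rho^{n-1}2^{-n}$ under $\mathrm{Odd}(F^0_\rho)$ or $\mathrm{Iid}(F^0_\rho)$. Hence $\tilde\Gamma_l$ gives it mass at least $d^{3n}2^{-n}u$. Since $(d^2/8)^n\ge2(C+1)$, the claim follows.

*Step 3: evaluating the functions.* Let $\omega=(\omega_1,\dots,\omega_n)$ enumerate a set $A\in\mathcal A_i$. We show that the image of $\mu_l$ under $f\mapsto(f(\omega_1),\dots,f(\omega_n))$ is $\Lambda_{il}$.

As the $|\omega_k|$ are distinct, the first two terms of (8) map to the first two terms of (7).

If $A'\ne A$, some element of $A'$ is not evaluated. Adding it to $D$ or removing it from $D$ reverses the sign of a term of $\Phi_{A',y}$ and leaves its image unchanged. So $\Phi_{A',y}$ maps to zero. In the same way, $\Psi_{A'}$ with $A'\in\mathcal A_l$ maps to zero unless $A'=A^*$.

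The image of $\Phi_{A,y}$ is $\bigotimes_k(\delta_{y(\omega_k)}-\delta_0)$. The image of $\Psi_{A^*}$ is the same expression with $y=y^A$. The last two terms of (8) therefore map to
$$\sum_y\big(a_{il}\mathbb 1\{y\equiv M\}+u\mathbb 1\{l\ne i\}\big)\bigotimes_{k=1}^n(\delta_{y(\omega_k)}-\delta_0).$$
This is the sum of the last two terms of (7), as required.

*Step 4: the mixture $P$.* Add mass at the zero function to $\sum_l\mu_l$ to obtain a measure $\mu$ of mass $m$. Draw $f_1,\dots,f_m$ independently from $\mu/m$. Put $f_j(0)=0$ if $f_j$ is odd, and $f_j(0)=5d$ otherwise.

Independently of the $f_j$, draw independent $\omega_1,\dots,\omega_n$. In the one-sample design, $\omega_k$ is uniform on $\Omega\cup\{0\}$. In the two-group design, $g_{1k}\omega_k$ is uniform on $\{0,\dots,d\}$. Set $X_{kj}=f_j(\omega_k)$.

Given the $f_j$, the rows of $Y$ are independent and identically distributed within groups. The variables with odd $f_j$ are jointly symmetric in the one-sample design. In the two-group design they equal $f_j(|\omega_k|)$, so they have the same joint law in both groups. All other variables have $\theta_j>0$, since $|f_j|<2$ on $\Omega$ and $f_j(0)=5d$. Thus Assumption 2 holds with $\mathcal N=\{j:f_j\text{ is odd}\}$.

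Let $E_i$ contain the $\omega$ that enumerate a set in $\mathcal A_i$. By a union bound, $\omega$ enumerates a regular set with probability at least $1-n^2/d$. Given this, the signature is uniform on $\mathcal G$. This proves the bound on $P(\omega\in E_i)$.

Given $\omega\in E_i$, Step 3 shows that the columns are i.i.d. with law $\Lambda_i/m$, which proves property 1. Finally, a function that evaluates to $x_l$ is nonzero at $n$ distinct absolute values, so it receives no negative contribution in (8). Among such functions, the odd ones receive mass $z_l$ from the second term of (8). If $l=i$, they also receive mass $u_l$ from the third term, at $\phi_A$. This proves property 4. ∎

## B Proofs of results

We write $N_b(t)=|\{j\in\mathcal N:T_{bj}>t\}|$, so that $N_1=V$.

### B.1 Proof of Theorem 4.1

Let $\Delta=m(1+c)^{-K}$. Define $W_b(t)$ as in (1), but using only the null columns and all rows other than $b$. Call row $b$ *exceptional* if $N_b(t)>cW_b(t)+\Delta$ for some $t$.

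Since $W_1\le W$, the bound can fail only if row 1 is exceptional. By Assumption 1, all rows are equally likely to be exceptional. It is therefore enough to show that there are never more than $K$ exceptional rows.

Suppose there are $K+1$. Label them $1,\dots,K+1$ such that their witnessing thresholds satisfy $t_1\ge\dots\ge t_{K+1}$, and let $t_0=\infty$. For $1\le b,h\le K+1$, put
$$n_{bh}=|\{j\in\mathcal N:t_h<T_{bj}\le t_{h-1}\}|.$$
Let $s_h$ be the second largest of $n_{1h},\dots,n_{K+1,h}$, counted with multiplicity, and let $p_{bh}=(n_{bh}-s_h)_+$. For each $h$, at most one $p_{bh}$ is nonzero. Hence
$$n_{bh}\le s_h+p_{bh},\qquad\max_{b'\ne b}n_{b'h}=s_h+\sum_{b'\ne b}p_{b'h}.$$

Write $p_b=\sum_{h\le b}p_{bh}$. Choosing the best other row in each of the first $b$ intervals gives
$$W_b(t_b)\ge\sum_{h\le b}s_h+\sum_{b'<b}p_{b'}.$$
Also, $N_b(t_b)\le\sum_{h\le b}s_h+p_b$. Since row $b$ is exceptional and $c\ge1$, it follows that
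$$p_b>\Delta+c\sum_{b'<b}p_{b'}.$$
By induction, $p_b>\Delta(1+c)^{b-1}$. Then $p_{K+1}>m$, which contradicts $p_{K+1}\le N_{K+1}(t_{K+1})\le m$.

For (2), take $c=1$ and note that $\Delta<1$ while $V$ and $W$ are integers. ∎

### B.2 Proof of Proposition 4.2

Let $\circ$ denote the entrywise product. Both statistics satisfy $T(y,g)=T(g\circ y,g_1)$, and $T(\cdot,g_1)$ is nondecreasing in every coordinate. For $j\in\mathcal N$, put
$$\tilde T_{bj}=T\big(g_b\circ(Y^j-\theta_jg_1)+\theta_jg_1,\ g_1\big).$$
This array has exchangeable rows, by the argument of Section 3 applied to the centred columns. We have $\tilde T_{1j}=T_{1j}$. Since $\theta_jg_b\ge\theta_jg_1$ entrywise, we also have $\tilde T_{bj}\le T_{bj}$.

Let $\tilde N_b$ be the counts of this array. Call row $b$ exceptional if $\tilde N_b(t)>c\max_{b'\ne b}\tilde N_{b'}(t)$ for some $t$. The bound can fail only if row 1 is exceptional.

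Suppose $K+1$ rows are exceptional, ordered as in B.1. Then $\tilde N_1(t_1)\ge1$, and for $b\ge2$,
$$\tilde N_b(t_b)>c\tilde N_{b-1}(t_b)\ge c\tilde N_{b-1}(t_{b-1}).$$
This gives $\tilde N_{K+1}(t_{K+1})>c^K\ge m$, a contradiction. Exchangeability finishes the proof. ∎

### B.3 Proof of Proposition 5.1

**Lemma B.1.** *Let $N(s)$ count how many of finitely many independent variables in $[-\infty,\infty)$ exceed $s$, and let $\bar N=\mathbb EN$. For $r>0$ and $0<\eta\le1$,*
$$\mathbb P\big\{\exists s\in\mathbb R:\ |N(s)-\bar N(s)|>\eta(\bar N(s)+r)\big\}\le24/(\eta^3r).$$

*Proof.* Let $\delta=\eta/3$ and $r_k=r(1+\delta)^k$. The sets $I_k=\{s:r_k\le\bar N(s)+r<r_{k+1}\}$, $k\ge0$, partition $\mathbb R$.

For nonempty $I_k$, consider the counts in $\bigcap_{s\in I_k}(s,\infty)$ and in $\bigcup_{s\in I_k}(s,\infty)$. They enclose $N(s)$ for all $s\in I_k$. By monotone convergence their means lie in $[r_k-r,r_{k+1}-r]$, so their variances are at most $r_{k+1}$.

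If both counts are within $2\delta r_k$ of their means, then $|N(s)-\bar N(s)|\le3\delta r_k\le\eta(\bar N(s)+r)$ on $I_k$. By Chebyshev's inequality, this fails for some $k$ with probability at most
$$\sum_{k\ge0}\frac{2r_{k+1}}{4\delta^2r_k^2}=\frac{(1+\delta)^2}{2\delta^3r}\le\frac{24}{\eta^3r}.\qquad∎$$

Now condition on $g_2,\dots,g_B$. Put $r=r(t)$ and $\eta=\epsilon/(4K+6)\le1/10$. All $N_b$ have the same mean function $\bar N$, and $\bar N(t)\le r$.

Let $Z$ be the number of pairs $(b,j)$ with $b\ge2$, $j\notin\mathcal N$ and $T_{bj}>t$. Then $\bar N(t)+\mathbb EZ\le v(t)\le r$. Each column contributes at most $B-1$ to $Z$, so $\mathrm{Var}(Z)\le(B-1)r$.

By Lemma B.1 and Chebyshev's inequality, with probability at least $1-25B/(\eta^3r)$ we have
$$|N_b(s)-\bar N(s)|\le\eta(\bar N(s)+r)\quad\text{for all }b,s,\qquad R(t)\ge(1-\eta)r,\qquad Z\le\mathbb EZ+\eta r.$$
Suppose this event occurs.

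In an interval $(t_h,t_{h-1}]$ with $t_h\ge t$, every row has at most $\bar N(t_h)-\bar N(t_{h-1})+4\eta r$ null statistics. The non-null columns contribute at most $Z$ to any sum in (1). Hence
$$W(t)\le v(t)+(4K+5)\eta r\le(\gamma'-\eta)r\le\gamma'R(t).$$
So the procedure rejects a set $\mathcal R(\hat t)\supseteq\mathcal R(t)$, and $r\le2R(\hat t)$.

Further, $N_2(\hat t)\le W(\hat t)\le\gamma'R(\hat t)$. Comparing rows 1 and 2 through $\bar N$ gives
$$V(\hat t)\le\frac{1+\eta}{1-\eta}\{N_2(\hat t)+\eta r\}+\eta r\le(1+3\eta)N_2(\hat t)+3\eta r\le(\gamma'+9\eta)R(\hat t)\le\gamma R(\hat t).$$
Since $N_2\le\bar R\le W$, both arguments also apply to $\bar R$. ∎

### B.4 Proof of Theorem 5.2

As $\mathcal Q_m^*\subseteq\mathcal Q_m$, it suffices to prove achievability over $\mathcal Q_m$ and impossibility over $\mathcal Q_m^*$.

*Step 1: achievability.* Take $K$ as in (3), $B=|\mathcal G|\wedge\lceil K/\alpha\rceil$, $\epsilon=1/\log m$ and $\gamma'=\gamma-\epsilon$. Run the switching procedure with probability
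$$\pi_m=\min\{1,\max(\alpha,\alpha B/K)\},$$
and otherwise reject nothing. By (2), the error probability is at most $\pi_m\min(1,K/B)\le\alpha$.

By Proposition 5.1 and (4), this procedure matches $t$ with probability at least $\pi_m\{1-O(1/\log m)\}$, uniformly over $\mathcal Q_m$. Finally, $\pi_m\to\min\{1,\max(\alpha,\kappa)\}$.

*Step 2: consequences of Proposition A.1.* For impossibility we may assume $\kappa<\infty$. Fix $c>1$ and a valid procedure. We record three facts that hold for any permitted $z_l$ and $a_{il}$.

(a) Validity gives $P(FDP>\gamma)\le\alpha$. Hence there are $i\le L$ and $\omega\in E_i$ such that $P_i=P(\cdot\mid\omega)$ satisfies
$$P_i(FDP>\gamma)\le\frac{\alpha|\mathcal G|}{L(1-n^2/d)}=\max\{\alpha,\kappa\log_2(1+c)\}+o(1).\tag{9}$$
Fix this $i$. By property 1, $(X,\hat{\mathcal R})$ has the same law under $P_i$ and $Q_i$.

(b) If $X^j\in\{0,\pm M_l\}^n$, then $T(Y^j,g)=nM_l$ when $Y^j=M_lg$. Otherwise $T(Y^j,g)\le(n-1)M_l<n$. So for $s\ge t_i$, the set $\mathcal R(s)$ consists of the columns equal to some $x_l$ with $nM_l>s$. By property 3, the leakage term of $v(s)$ vanishes for every component of $Q_i$.

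(c) Consider the numbers of null and of non-null columns equal to $x_l$, under $Q_i$ or $P_i$. Consider also their conditional expectations given the component of $Q_i$. Each is a sum of independent $[0,1]$-valued variables and has mean $O(u_l)$. By Chebyshev's inequality, all are within $u_l/d$ of their means, for all $l$ at once, with probability $1-O(d^2/u_1)\to1$.

*Step 3: choice of the weights.* Let $\beta=\gamma/(1-\gamma)$. Choose $\beta_1\in(0,\beta)$ so close to $\beta$ that
$$\beta_2:=\beta_1+\frac{1-1/c}{2+1/\beta_1}>\beta.$$
Apply Step 2 with $z_l=\beta_1u_l$ and, for every $i$,
$$a_{il}=(1+1/\beta_1)u_l\quad(l<i),\qquad a_{ii}=u_i,\qquad a_{il}=0\quad(l>i).$$
By property 2, the expected numbers of null and non-null columns at $x_l$ under $Q_i$ have ratio $\beta_1+o(1)$ for each $l\le i$. By (b) and (c), a random component $Q$ of $Q_i$ therefore satisfies $(Q,t_i)\in\mathcal Q_m^*$ with probability tending to 1.

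Put $a=\sum_{l\le i}a_{il}$ and $a'=u_i+\sum_{l\le i}z_l$. By (5),
$$a'-\beta_1a=u_i-\sum_{l<i}u_l\ge(1-1/c)u_i,\qquad u_i\le a\le(2+1/\beta_1)u_i.$$
Hence $a'\ge\beta_2a$. Choose a constant $\zeta$ with $1/(1-\gamma)<\zeta<\beta_2/\gamma$, and define the event
$$\mathcal D=\{\mathcal R(t_i)\subseteq\hat{\mathcal R},\ |\hat{\mathcal R}|\le\zeta a\}.$$

*Step 4: comparing the two distributions.* Under $P_i$, property 4 and (c) give $V(t_i)\ge(1-o(1))a'>\gamma\zeta a$ with probability tending to 1. Thus
$$P_i(\mathcal D)\le P_i(FDP>\gamma)+o(1).$$

Under $Q_i$, the set $\mathcal R(t_i)$ contains $(1+o_P(1))a$ false hypotheses. By properties 1–3, every column outside $\mathcal R(t_i)$ is non-null with conditional probability $o(1)$, given $X$ and $\hat{\mathcal R}$. By Markov's inequality, $\hat{\mathcal R}\setminus\mathcal R(t_i)$ contains $o_P(1)|\hat{\mathcal R}|$ false hypotheses.

If $|\hat{\mathcal R}|>\zeta a$, it follows that $1-FDP\le1/\zeta+o_P(1)$, where $1/\zeta<1-\gamma$. Consequently,
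$$Q_i(\text{the procedure matches }t_i)\le Q_i(\mathcal D)+o(1)=P_i(\mathcal D)+o(1).$$

By (9), this is at most $\max\{\alpha,\kappa\log_2(1+c)\}+o(1)$. By Step 3, the same bound holds for some component $Q$ with $(Q,t_i)\in\mathcal Q_m^*$. The error terms do not depend on the procedure. Letting $m\to\infty$ and then $c\downarrow1$ finishes the proof. ∎

### B.5 Proof of Theorem 5.3

Fix $c>c_q$ and let $\beta=\gamma/(1-\gamma)<1$. Since $\beta/c<q/(1-q)$, we can choose $\vartheta\in(\beta,1)$ with $\vartheta/c<q/(1-q)$. Apply Step 2 of B.4 with
$$z_l=0,\qquad a_{ii}=u_i/\vartheta,\qquad a_{il}=0\quad(l\ne i).$$
By (5) and property 2, the expected numbers of null and non-null columns in $\mathcal R(t_i)$ under $Q_i$ have ratio at most $\vartheta/c+o(1)$. By (b) and (c), with probability tending to 1 a random component $Q$ satisfies $(Q,t_i)\in\mathcal Q_m$ and $v(t_i)\le q\,r(t_i)$.

Choose $\zeta$ with $\gamma/\vartheta<\zeta<1-\gamma$. Let $\mathcal D$ be the event that $|\hat{\mathcal R}|\ge k_m$ and at least a fraction $\zeta$ of the rejected columns equal $x_i$.

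Under $Q_i$, a column different from $x_i$ is non-null with conditional probability $o(1)$, given $X$ and $\hat{\mathcal R}$. So if $|\hat{\mathcal R}|\ge k_m$ and $\mathcal D$ fails, then $1-FDP\le\zeta+o_P(1)$. Hence
$$Q_i(|\hat{\mathcal R}|\ge k_m,\ FDP\le\gamma)\le Q_i(\mathcal D)+o(1).$$

Under $P_i$, given $X$ and $\hat{\mathcal R}$, the columns equal to $x_i$ are null independently. By properties 1, 2 and 4, each is null with probability at least
$$\frac{u_i}{u_i/\vartheta+o(u_i)}=\vartheta-o(1).$$
On $\mathcal D$, at least $\zeta k_m\to\infty$ of these columns are rejected. Chebyshev's inequality then gives $FDP\ge\zeta\vartheta-o_P(1)$ on $\mathcal D$, where $\zeta\vartheta>\gamma$. Thus $P_i(\mathcal D)\le P_i(FDP>\gamma)+o(1)$.

Combining these bounds with $Q_i(\mathcal D)=P_i(\mathcal D)$ and (9), the infimum of the probability in the theorem over all permitted $(Q,t)$ is at most $\max\{\alpha,\kappa\log_2(1+c)\}+o(1)$. Choose $(Q_m,t_m)$ within $1/m$ of this infimum, and let $m\to\infty$ and then $c\downarrow c_q$. ∎
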